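\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title[Admissibility of Isotonic Regression Estimators]{Admissibility of Isotonic Regression Estimators of Order Restricted Parameters of a General Bivariate Location/Scale Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}
We study isotonic regression (mixed) estimators of one of two ordered location or scale parameters. For squared error loss, and under three shape conditions, Garg and Misra (2022) found the estimators that are admissible within a one-parameter class of such estimators. We strengthen their theorem in two ways. First, we remove the condition that restricts the choice of the class, allow general convex losses in the location model, and find exactly the weights that improve on the best equivariant estimator. Second, for squared error loss, we pass to admissibility among \emph{all} estimators. Under moment and non-degeneracy conditions, it holds if and only if a convolution equation has a non-negative solution. Apart from a degenerate case, no estimator covered by the theorem of Garg and Misra passes this test, but some of the newly covered estimators do. For independent log-concave errors whose difference is unbounded below, we list all admissible isotonic regression estimators of either location parameter. They exist only if the corresponding error is exponential.

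\medskip\noindent
\textbf{Keywords:} Admissibility; Convex loss; Generalized Bayes estimators; Isotonic regression; Log-concavity; Mixed estimators; Renewal measure.

\section{\textbf{Introduction}}

Let $(Z_1,Z_2)$ have a known Lebesgue probability density function (pdf) $f$, and suppose that we observe $\underline X=(X_1,X_2)$, where either
\begin{align}
X_i&=\theta_i+Z_i,\qquad \theta_i\in\R,\quad i=1,2,\label{loc}\\
\text{or}\qquad X_i&=\theta_iZ_i,\qquad \theta_i>0,\ Z_i>0,\quad i=1,2.\label{sca}
\end{align}
It is known that $\theta_1\le\theta_2$, and one component $\theta_i$ is to be estimated. The other index is denoted by $j$. In the location model \eqref{loc} the loss of an estimate $\delta$ is $W(\delta-\theta_i)$, with $W$ convex. In the scale model \eqref{sca} it is $(\delta/\theta_i-1)^2$. The term \emph{squared error} refers to the latter loss and to the case $W(x)=x^2$.

If the ordering is ignored, the standard choice is the best location/scale equivariant estimator (BLEE/BSEE), $\delta^0=X_i-c_{0,i}$ or $\delta^0=c_{0,i}X_i$. To use the ordering, pair $\delta^0$ with the estimator $\delta_{j,\nu}=X_j-\nu$ or $\delta_{j,\nu}=\nu X_j$ ($\nu>0$) of $\theta_j$, and pool the two when they violate it. This gives the isotonic regression, or mixed, estimators
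\begin{equation}\label{ire}
\begin{cases}
\delta^0,&\text{if the estimate of $\theta_1$ does not exceed that of $\theta_2$},\\
(1-a)\delta^0+a\,\delta_{j,\nu},&\text{otherwise}.
\end{cases}
\end{equation}
Let $\mathcal D_{i,\nu}$ be the class obtained as $a$ ranges over $\R$. (The weight $\alpha$ of Garg and Misra (2022) is $1-a$ for $i=1$ and $a$ for $i=2$.)

Mixed estimators go back to Katz (1963). Admissibility within classes of them was studied by Kumar and Sharma (1988) for normal means and by Misra and Singh (1994) for exponential locations. The closest work to ours is Garg and Misra (2022). Their Theorems 3.1.1, 3.2.1, 4.1.1 and 4.2.1 describe the estimators that are admissible within $\mathcal D_{i,\nu}$ under squared error. They assume a log-concave or log-convex density, a monotone regression function, and the monotonicity of a further function. The third assumption restricts $\nu$, and in several of their examples it excludes the natural value $\nu=c_{0,j}$. For general losses, sufficient conditions for improving on equivariant estimators are given by Kubokawa and Saleh (1994) and Garg and Misra (2021, 2023). See also Kushary and Cohen (1989), Pal and Kushary (1992), Vijayasree et al.\ (1995) and the monograph of van Eeden (2006).

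Admissibility among all estimators has been studied for analogues of the Pitman estimator by Blumenthal and Cohen (1968) and Cohen and Sackrowitz (1970). For a non-negative normal mean, Sacks (1963) showed that admissible estimators are generalized Bayes. They are therefore smooth, which rules out truncated estimators. This reasoning depends on the exponential family structure, and we shall see that its conclusion fails for some general location and scale models.

Our results are as follows.
\begin{itemize}
\item Theorem \ref{within} contains the four theorems of Garg and Misra (2022). For a log-concave density and a monotone regression it applies to \emph{every} $\nu$, and in the location model it covers convex losses. It also determines exactly which weights dominate $\delta^0$.
\item Theorem \ref{global} gives a necessary and sufficient condition for \eqref{ire} to be admissible among all estimators, with no shape or independence assumption. By Corollary \ref{gm}, under a moment condition and apart from a degenerate case, every estimator covered by the theorems of Garg and Misra (2022) can be strictly improved at every parameter point.
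\item Theorem \ref{indep} solves this condition for independent log-concave errors. For example, for exponential errors with means $\sigma_1,\sigma_2$, the admissible isotonic regression estimators of $\theta_1$ are exactly $\min\{X_1,X_2-d\}-\sigma_1$, $d\ge0$.
\end{itemize}
The last two items concern squared error only. For the larger scale parameter, Theorem \ref{indep} gives a necessary condition in general, and a full list only when $Z_2$ has a power function distribution.

Section 2 puts the four estimation problems in a common form. Section 3 treats admissibility within $\mathcal D_{i,\nu}$. Sections 4.1 and 4.2 treat admissibility among all estimators, and Sections 4.3 and 4.4 apply the results to location and scale parameters.

\section{\textbf{Notations, Definitions and Preliminary Results}}

The words increasing, decreasing and dominates are used in the weak sense. An estimator is admissible within a class if no member of the class dominates it with strictly smaller risk somewhere. When no class is named, the class of all estimators is meant. Since the losses are convex, randomized estimators can be ignored. Estimators are real valued. This is harmless in the scale model: if $\delta'$ improves on $\delta>0$, so does the positive estimator $(\delta+\max\{\delta',0\})/2$. The letter $C$ denotes finite constants.

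Put $\varepsilon=1$ if $i=1$ and $\varepsilon=-1$ if $i=2$. Write $\tilde x=x$ in the location model and $\tilde x=\log x$ in the scale model, and define
\begin{gather*}
U=\varepsilon\tilde Z_i,\qquad U_*=\varepsilon\tilde Z_j,\qquad Z=U_*-U=\tilde Z_2-\tilde Z_1,\\
\mu=\varepsilon\tilde\theta_i,\qquad\lambda=\tilde\theta_2-\tilde\theta_1,\qquad
T=\varepsilon\tilde X_i=\mu+U,\qquad D=\tilde X_2-\tilde X_1=\lambda+Z.
\end{gather*}
The data are equivalent to $(T,D)$, and the parameter $(\mu,\lambda)$ ranges over $\R\times[0,\infty)$. Every estimator can be written, for some function $\xi=\xi(T,D)$, as $\delta^0-\varepsilon\xi$ (location) or $\delta^0(1-\varepsilon\xi)$ (scale). Its loss is then $W_\varepsilon(Y-V\xi)$, where $W_\varepsilon(x)=W(\varepsilon x)$, $W(x)=x^2$ in the scale model, and $Y,V$ are as in the table.
\[
\begin{array}{l|ccccc}
 &Y&V&\rho(x)&u_0&b\\ \hline
\text{location, }\theta_1&Z_1-c_{0,1}&1&x&c_{0,1}&\nu-c_{0,1}\\
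\text{location, }\theta_2&c_{0,2}-Z_2&1&x&-c_{0,2}&c_{0,2}-\nu\\
\text{scale, }\theta_1&c_{0,1}Z_1-1&c_{0,1}Z_1&1-e^{-x}&-\log c_{0,1}&\log(c_{0,1}/\nu)\\
\text{scale, }\theta_2&1-c_{0,2}Z_2&c_{0,2}Z_2&e^x-1&\log c_{0,2}&\log(\nu/c_{0,2})
\end{array}
\]
With $\rho_+=\max\{\rho,0\}$, the estimator \eqref{ire} corresponds to
\[
\xi=\phi(D),\qquad \phi(t)=a\,\rho_+(b-t).
\]
We denote it by $\delta_{a,b}$. In each row $\rho$ is strictly increasing, it is log-concave on $(0,\infty)$, and
\begin{equation}\label{rho}
\rho(0)=0,\qquad\rho'(0)=1,\qquad \rho(x)-\rho(t)=\rho'(t)\rho(x-t),\qquad Y=V\rho(U-u_0).
\end{equation}
Also $V=v(U)$, where $v(u)=1$ (location) or $v(u)=e^{\varepsilon(u-u_0)}$ (scale). With $\Lambda=1+|Z_1|+|Z_2|$,
\begin{equation}\label{bound}
|Y|+V+V\rho_+(u-Z)\le C\Lambda\qquad\text{for all }u\le b.
\end{equation}

Throughout, $W\ge0$ is differentiable and strictly convex, $W(0)=0$, and for some $k\ge1$ we have $W(x)\le C(1+|x|^k)$ and $E\Lambda^k<\infty$. Convexity gives $|W'(x)|\le C(1+|x|^{k-1})$, and the equation defining $c_{0,i}$ is
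\begin{equation}\label{centre}
E[VW_\varepsilon'(Y)]=0.
\end{equation}
Let $f_Z$ be the pdf of $Z$, and put
\[
p(z)=E[V^2\mid Z=z]f_Z(z),\qquad g(z)=E[VY\mid Z=z]f_Z(z).
\]
Where $p(z)>0$, put
\[
h(z)=\frac{g(z)}{p(z)},\qquad H(z,x)=\frac{E[VW_\varepsilon'(Y-Vx)\mid Z=z]}{E[V^2\mid Z=z]}.
\]
Statements about $h$ and $H$ refer to such $z$ only. The function $H$ is decreasing in $x$, and under squared error $H(z,x)=2(h(z)-x)$. In the location model $p=f_Z$ and $h(z)=\varepsilon(E[Z_i\mid Z=z]-c_{0,i})$.

The following conditions will be invoked where they are needed.
\begin{itemize}
\item[\textbf{(A)}] $P(Z<u)>0$ for every $u\in\R$.
\item[\textbf{(M)}] $E[\Lambda^2e^{\eta(|U|+|Z|)}]<\infty$ for some $\eta>0$.
\end{itemize}
Condition (A) says that pooling can occur at every parameter point. It is implicit in Garg and Misra (2022), whose optimal weights are otherwise undefined. Condition (M) holds in the location model if $Z_1,Z_2$ have moment generating functions near $0$, in particular if $f$ is log-concave. It holds in the scale model if $Z_1,Z_2$ have a finite moment of some negative order and of some order above $2$.

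We use three standard results. For the stochastic orders see Shaked and Shanthikumar (2007).

\begin{proposition}\label{order}
Let $S,S'$ be random variables, and let the expectations below be finite.
\begin{itemize}
\item[(i)] If the likelihood ratio of $S'$ to $S$ is increasing, then $S\le_{st}S'$.
\item[(ii)] If $S\le_{st}S'$ and $E\psi(S)=E\psi(S')$ for a strictly increasing $\psi$, then $S$ and $S'$ have the same law.
\item[(iii)] (Chebyshev) If $\psi_1,\psi_2$ are decreasing, then $\operatorname{Cov}(\psi_1(S),\psi_2(S))\ge0$. The inequality is strict unless $\psi_1(S)$ or $\psi_2(S)$ is almost surely constant.
\end{itemize}
\end{proposition}

\begin{proposition}\label{lc}
An integrable log-concave function on $\R$ is unimodal, continuous in the interior of its support, and bounded by $Ce^{-c|x|}$ for some $c>0$. The convolution of two such functions is log-concave.
\end{proposition}

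\begin{proposition}[Landau; see Widder (1941), Chapter II, Theorem 5b]\label{landau}
If the Laplace transform of a non-negative measure on $[0,\infty)$ has a finite abscissa of convergence $s_0$, then it has no analytic continuation to a neighbourhood of $s_0$.
\end{proposition}

\section{\textbf{Admissibility Within a Class of Isotonic Regression Estimators}}

In this section assume (A), and fix $\nu$, and hence $b$. The risk of $\delta_{a,b}$ at $(\mu,\lambda)$ is $r(b-\lambda,a)$, where
\[
r(u,a)=E\,W_\varepsilon\bigl(Y-aV\rho_+(u-Z)\bigr),\qquad u\le b.
\]
By (A), $r(u,\cdot)$ is strictly convex and tends to infinity as $|a|\to\infty$. Let $a(u)$ be its minimizer. By \eqref{bound} and dominated convergence,
\begin{equation}\label{deriv}
-\frac{\partial r}{\partial a}(u,a)=N(u)K(u,a),\qquad K(u,a)=E\,H\bigl(u-S_u,\,a\rho(S_u)\bigr),
\end{equation}
where $N(u)=E[V^2\rho_+(u-Z)]>0$ and $S_u$ has pdf $\rho(s)p(u-s)/N(u)$, $s>0$. Thus $K(u,a)$ has the sign of $a(u)-a$. The derivative $\partial r/\partial a$ is continuous in $u$ and strictly increasing in $a$, so $a(\cdot)$ is continuous. Under squared error,
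\begin{equation}\label{quad}
r(u,a)=r(u,a(u))+B(u)(a-a(u))^2,\qquad a(u)=\frac{E[VY\rho_+(u-Z)]}{B(u)},
\end{equation}
with $B(u)=E[V^2\rho_+(u-Z)^2]$.

For a sign $\kappa\in\{-1,1\}$, consider these conditions.
\begin{itemize}
\item[\textbf{(C0)}] For each $x$, $\kappa H(z,x)$ is decreasing in $z<b$.
\item[\textbf{(C1)}] $p$ is log-concave on $(-\infty,b)$, and $\kappa a(b)\ge0$.
\item[\textbf{(C2)}] $p$ is log-convex on $(-\infty,b)$, and $\kappa H(z,0)\le0$ for $z<b$.
\end{itemize}
The log-concave case of the next lemma is an instance of the monotonicity theorem of Efron (1965). We include the short proof.

\begin{lemma}\label{efron}
Assume \textup{(C0)}. If $p$ is log-concave (log-convex) on $(-\infty,b)$ and $\kappa a\ge0$ ($\kappa a\le0$), then $\kappa K(u,a)$ is decreasing in $u\le b$.
\end{lemma}

\begin{proof}
Let $u<u'\le b$. The pdf of $u-S_u$ is proportional to $\rho_+(u-z)p(z)$. Since $\rho_+$ is log-concave, $\rho_+(u-z)/\rho_+(u'-z)$ is decreasing in $z<u'$. Hence $u-S_u\le_{st}u'-S_{u'}$, that is, $S_{u'}\le_{st}S_u+u'-u$. If $p$ is log-concave (log-convex), then $p(u'-s)/p(u-s)$ is increasing (decreasing) in $s>0$, so $S_u\le_{st}S_{u'}$ ($S_{u'}\le_{st}S_u$).

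Let $S,S'$ be the quantile functions of $S_u,S_{u'}$, evaluated at the same uniform random variable. Both stochastic inequalities then hold pointwise. In either case,
\[
u-S\le u'-S'\qquad\text{and}\qquad\kappa a\rho(S)\le\kappa a\rho(S').
\]
The function $(z,y)\mapsto\kappa H(z,\kappa y)$ is decreasing in each argument. Evaluating it at these two points and taking expectations gives $\kappa K(u,a)\ge\kappa K(u',a)$.
\end{proof}

\begin{theorem}\label{within}
Assume \textup{(A)}, and let $I$ be the interval $\{a(u):u\le b\}$.
\begin{itemize}
\item[(a)] If $a\in I$, then $\delta_{a,b}$ is admissible within $\mathcal D_{i,\nu}$. If $a_1<a_2\le\inf I$ or $\sup I\le a_2<a_1$, then $\delta_{a_2,b}$ has smaller risk than $\delta_{a_1,b}$ everywhere. Under squared error, the weights admissible within $\mathcal D_{i,\nu}$ form exactly the closure of $I$ in $\R$.
\item[(b)] Under \textup{(C0)} and either \textup{(C1)} or \textup{(C2)}, $\kappa a(u)$ is decreasing in $u\le b$. Thus $I$ has endpoints $a(b)$ and $\lim_{u\to-\infty}a(u)$.
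\item[(c)] Assume \textup{(C0)} and \textup{(C1)}. If $0\le\kappa a_1<\kappa a_2$, then $\delta_{a_2,b}$ dominates $\delta_{a_1,b}$ if and only if its risk at $\theta_1=\theta_2$ is no larger. For any $a$, $\delta_{a,b}$ dominates $\delta^0$ if and only if $r(b,a)\le r(b,0)$. Under squared error this means that $a$ lies in the closed interval with endpoints $0$ and $2a(b)$.
\item[(d)] Suppose that $p$ is log-concave on $\R$ and that $\kappa H(\cdot,x)$ is decreasing for each $x$. Then \textup{(C0)} and \textup{(C1)} hold for every $\nu$. Unless $H(\cdot,0)=0$ a.e., we have $\kappa a(b)>0$, and every class $\mathcal D_{i,\nu}$ contains an estimator with smaller risk than $\delta^0$ everywhere.
\end{itemize}
\end{theorem}

\begin{proof}
(a) A weight in $I$ is the unique minimizer of the risk at some parameter point. The second claim follows from strict convexity. Under squared error, if $\delta_{a',b}$ dominates $\delta_{a,b}$, then \eqref{quad} gives $|a'-y|\le|a-y|$ for all $y\in I$. For $a$ in the closure of $I$ this forces $a'=a$.

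(b) Let $u<u'\le b$. Under (C1), Lemma \ref{efron} gives $\kappa K(u',0)\ge\kappa K(b,0)\ge0$, so $\kappa a(u')\ge0$. A second application gives $\kappa K(u,a(u'))\ge\kappa K(u',a(u'))=0$. Under (C2), $\kappa K(u',0)\le0$, so $\kappa a(u')\le0$, and the log-convex case of the lemma gives the same inequality. In both cases $\kappa a(u)\ge\kappa a(u')$.

(c) By \eqref{deriv},
\[
\frac{r(u,a_1)-r(u,a_2)}{N(u)}=\int_{\kappa a_1}^{\kappa a_2}\kappa K(u,\kappa y)\,dy.
\]
This is decreasing in $u$ by Lemma \ref{efron}. It is therefore non-negative for all $u\le b$ exactly when it is non-negative at $u=b$. Taking $a_1=0$ settles the comparison with $\delta^0$ for $\kappa a\ge0$. If $\kappa a<0$, then $r(b,a)>r(b,0)$, because $\kappa a(b)\ge0$. The last claim follows from \eqref{quad}.

(d) We have $\kappa N(b)K(b,0)=\int\kappa H(z,0)\rho_+(b-z)p(z)\,dz$, and $\int H(z,0)p(z)\,dz=0$ by \eqref{centre}. Proposition \ref{order}(iii), for the pdf proportional to $p$, shows that $\kappa K(b,0)\ge0$, strictly unless $H(\cdot,0)=0$ a.e. In the strict case, (a) and (b) show that $\delta_{a(b),b}$ has smaller risk than $\delta^0$ everywhere.
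\end{proof}

For losses other than squared error, part (a) makes no assertion about a finite endpoint of $I$ that does not belong to $I$.

\begin{remark}\label{compare}
In our notation, the four theorems of Garg and Misra (2022) assume squared error and the following.
\begin{itemize}
\item[\textbf{(GM)}] On $(-\infty,b)$, $p$ is log-concave (log-convex) and $\kappa h$ is decreasing. Moreover, for every $u\le b$, $\kappa h(u-s)/\rho(s)$ is decreasing (increasing) in $s>0$.
\end{itemize}
In the scale model they impose the shape condition on each of the two factors of $p$. Condition (GM) implies
\begin{equation}\label{sign}
\kappa h\ge0\quad(\kappa h\le0)\qquad\text{a.e.\ on }(-\infty,b).
\end{equation}
Otherwise, by the monotonicity of $h$, the ratio in (GM) would tend to $-\infty$ ($+\infty$) as $s\downarrow0$ for a suitable $u$, which a decreasing (increasing) function cannot do. Hence (GM) implies (C0) and one of (C1), (C2), and their theorems follow from Theorem \ref{within}(a),(b). By \eqref{sign}, (GM) confines $b$ to the left of the sign change of $h$. Theorem \ref{within}(d) has no such restriction.
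\end{remark}

\begin{example}\label{exlc}
Let $U$ and $U_*$ be independent, with log-concave pdfs $f_0$ and $f_*$, and put $\ell=v^2f_0$. Then $p(z)=\int\ell(u)f_*(u+z)\,du$ is log-concave. The law with pdf $\ell(u)f_*(u+z)/p(z)$ is stochastically decreasing in $z$, by Proposition \ref{order}(i). Now $H(z,x)$ is the mean, under this law, of an increasing function of $u$, namely $W_\varepsilon'(u-u_0-x)$ (location) or $2(\rho(u-u_0)-x)$ (scale). So Theorem \ref{within}(d) applies with $\kappa=1$. By \eqref{centre} and independence,
\begin{equation}\label{cov}
E[VW_\varepsilon'(Y)Z]=-E[VW_\varepsilon'(Y)(U-u_0)]<0.
\end{equation}
Thus $H(\cdot,0)$ does not vanish a.e., and $a(b)>0$.

In particular, isotonic regression of the two BLEEs/BSEEs ($\nu=c_{0,j}$) always improves on $\delta^0$ for suitable weights. This covers the exponential, gamma and power function models in Examples 3.1.3, 4.1.1 and 4.2.2 of Garg and Misra (2022), where (GM) fails for that value of $\nu$.
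\end{example}

\section{\textbf{Admissibility of Isotonic Regression Estimators Among All Estimators}}

From now on the loss is squared error and (M) holds. Put
\[
\Delta_\lambda=Y-V\phi(Z+\lambda),
\]
so that the risk of $\delta_{a,b}$ is $E\Delta_\lambda^2$. By \eqref{bound}, $|\Delta_\lambda|\le C\Lambda$ uniformly in $\lambda\ge0$. A hat denotes the Laplace transform. In particular,
\[
\hat g(\zeta)=\int e^{-\zeta z}g(z)\,dz=E[VYe^{-\zeta Z}]
\]
is analytic for $|\operatorname{Re}\zeta|<\eta$, with $\hat g(0)=0$ and $\hat g'(0)=-E[VYZ]$. We write $g\ne0$ if $g$ does not vanish a.e. In that case the zeros of $\hat g$ are isolated, and we fix $s\in(0,\eta/2)$ such that
\begin{equation}\label{s}
\hat g\text{ has no zero in }(0,s].
\end{equation}

\subsection{\textbf{A Necessary and Sufficient Condition in the General Bivariate Model}}

For a measure $\pi$ on $[0,\infty)$, put
\[
m(t)=\int p(t-\lambda)\,\pi(d\lambda),\qquad n(t)=\int g(t-\lambda)\,\pi(d\lambda).
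\]

\begin{definition}
A non-zero, non-negative measure $\pi$ on $[0,\infty)$ is a \emph{Bayes measure} for $\delta_{a,b}$ if $\hat\pi(\zeta)<\infty$ for all $\zeta>0$ and
\begin{equation}\label{bayes}
n(t)=a\,\rho_+(b-t)\,m(t)\qquad\text{for a.e.\ }t\in\R.
\end{equation}
\end{definition}

Equation \eqref{bayes} says that $\delta_{a,b}$ is generalized Bayes for the prior $d\mu\,\pi(d\lambda)$. Obtaining priors from admissibility, as in Lemma \ref{alt} below, is in the tradition of Stein (1955) and Sacks (1963). Lemma \ref{blyth} uses the method of Blyth (1951), as developed for location parameters by Stein (1959) and James and Stein (1961). The two meet here because the form of $\phi$ controls the growth of $\pi$.

\begin{lemma}\label{growth}
Let $g\neq0$, and let $\pi\ne0$ be a non-negative measure satisfying \eqref{bayes} and $\hat\pi(s)<\infty$. Then $\pi$ is a Bayes measure, its support is unbounded, and $a\hat g(s)>0$. If $E[VYZ]\ne0$, then $\hat\pi(\zeta)=O(1/\zeta)$ as $\zeta\downarrow0$.
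\end{lemma}

\begin{proof}
Let $F(\zeta)=\int e^{-\zeta t}\phi(t)m(t)\,dt$. By \eqref{bayes} and Fubini's theorem, for $s\le\operatorname{Re}\zeta<\eta$ this integral converges absolutely and
\begin{equation}\label{lap}
\hat\pi(\zeta)\hat g(\zeta)=F(\zeta).
\end{equation}
Since $\phi$ vanishes on $[b,\infty)$, $F$ is analytic on the whole half-plane $\operatorname{Re}\zeta<\eta$.

Let $s_0\le s$ be the abscissa of convergence of $\hat\pi$. By the identity theorem, \eqref{lap} holds for $\max\{s_0,0\}<\operatorname{Re}\zeta<\eta$. If $s_0>0$, then by \eqref{s} the function $F/\hat g$ continues $\hat\pi$ to a neighbourhood of $s_0$, contrary to Proposition \ref{landau}. Hence $s_0\le0$, and $\pi$ is a Bayes measure.

We have $F(s)=\hat\pi(s)\hat g(s)\ne0$, and $\phi m$ is $a$ times a non-negative function. Therefore $a\hat g(s)>0$ and $0<|F(0)|<\infty$. Since $\hat g(0)=0$, we get $\hat\pi(\zeta)=F(\zeta)/\hat g(\zeta)\to\infty$ as $\zeta\downarrow0$. So the locally finite measure $\pi$ has infinite mass, and hence unbounded support. If $\hat g'(0)\neq0$, the same formula gives $\hat\pi(\zeta)=O(1/\zeta)$.
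\end{proof}

\begin{lemma}\label{alt}
Let $g\ne0$. Either $\delta_{a,b}$ has a Bayes measure, or some estimator with $\xi$ depending only on $D$ has smaller risk than $\delta_{a,b}$ at every parameter point.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the space of functions $w(t)=ce^{-st}+w_0(t)$, where $c\in\R$ and $w_0$ is continuous with compact support. Each of them satisfies $|w(t)|\le Ce^{-st}$. Define
\[
Lw(\lambda)=e^{s\lambda}E[V\Delta_\lambda\,w(Z+\lambda)],\qquad\lambda\ge0.
\]
The variable $e^{s\lambda}V\Delta_\lambda w(Z+\lambda)$ is continuous in $\lambda$, is bounded by $C\Lambda^2e^{-sZ}$, and tends to $cVYe^{-sZ}$ as $\lambda\to\infty$. So $Lw$ extends continuously to the compact interval $[0,\infty]$, with $Lw(\infty)=c\hat g(s)$.

Suppose first that $\min_{[0,\infty]}Lw=c_1>0$ for some $w\in\mathcal W$. For $\tau>0$, replacing $\phi$ by $\phi+\tau w$ changes the risk by
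\[
-2\tau e^{-s\lambda}Lw(\lambda)+\tau^2E[V^2w(Z+\lambda)^2]\le e^{-s\lambda}(-2\tau c_1+C\tau^2).
\]
For small $\tau$ this is negative for all $\lambda\ge0$.

Otherwise the subspace $L\mathcal W$ of $C[0,\infty]$ does not meet the open convex cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\omega$ on $[0,\infty]$ with $\int Lw\,d\omega=0$ for all $w\in\mathcal W$. It is not the point mass at $\infty$, because $\hat g(s)\neq0$. Thus $\pi(d\lambda)=e^{s\lambda}\omega(d\lambda)$ is a non-zero measure on $[0,\infty)$, with $\hat\pi(s)\le1$. For compactly supported $w_0$ we have $Lw_0(\infty)=0$, and Fubini's theorem gives
\[
0=\int Lw_0\,d\omega=\int w_0(t)\bigl(n(t)-\phi(t)m(t)\bigr)\,dt.
\]
Hence \eqref{bayes} holds, and $\pi$ is a Bayes measure by Lemma \ref{growth}.
\end{proof}

\begin{lemma}\label{blyth}
Let $\pi$ be a Bayes measure for $\delta_{a,b}$ with $\hat\pi(\zeta)=O(1/\zeta)$ as $\zeta\downarrow0$. If the estimator with $\xi=\phi(D)+w(T,D)$ dominates $\delta_{a,b}$, then $w(y,t)=0$ for a.e.\ $(y,t)$ with $m(t)>0$.
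\end{lemma}

\begin{proof}
Write $\vartheta=(\mu,\lambda)$, $\Pi(d\vartheta)=d\mu\,\pi(d\lambda)$ and $Q(\vartheta)=E_\vartheta[V^2w(T,D)^2]$. Domination means $E_\vartheta(\Delta_\lambda-Vw)^2\le E\Delta_\lambda^2$. By the triangle inequality $Q\le4E\Delta_\lambda^2\le C$, and expanding the square gives
\begin{equation}\label{Q}
Q(\vartheta)\le2E_\vartheta[V\Delta_\lambda w].
\end{equation}

Let $N\ge\max\{1,4/\eta\}$, $\chi(y,t)=e^{-(|y|+|t|)/N}$ and $\Xi=|U|+|Z|$. The constants below do not depend on $N$. We have
\begin{equation}\label{chi}
\int\chi\,d\Pi=2N\hat\pi(1/N)\le CN^2,\qquad
|\chi(T,D)-\chi(\vartheta)|\le\frac{\chi(\vartheta)}{N}\,\Xi e^{\Xi/N}.
\end{equation}
By (M), $E[\Delta_\lambda^2(1+\Xi^2)e^{2\Xi/N}]\le C$. Therefore $E_\vartheta[|V\Delta_\lambda w|\chi(T,D)]\le C\chi(\vartheta)$, and Fubini's theorem applies. Integrating first over $\mu$ and $\lambda$, and using \eqref{bayes},
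\[
\int E_\vartheta[V\Delta_\lambda w\,\chi(T,D)]\,d\Pi
=\iint w(y,t)\chi(y,t)\bigl(n(t)-\phi(t)m(t)\bigr)\,dy\,dt=0.
\]
Combining this with \eqref{Q}, \eqref{chi} and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{key}
\int\chi Q\,d\Pi\le2\int E_\vartheta\bigl[V\Delta_\lambda w\,\{\chi(\vartheta)-\chi(T,D)\}\bigr]\,d\Pi
\le\frac CN\int\chi Q^{1/2}\,d\Pi.
\end{equation}
The left side is finite, and by \eqref{chi} the right side is at most $C(\int\chi Q\,d\Pi)^{1/2}$. So $\int\chi Q\,d\Pi\le C$, and monotone convergence gives $\int Q\,d\Pi<\infty$.

For a compact set $A$, the right side of \eqref{key} is also at most
\[
\frac CN\int_AQ^{1/2}\,d\Pi+C\Bigl(\int_{A^c}Q\,d\Pi\Bigr)^{1/2},
\]
with $C$ independent of $A$. Let $N\to\infty$, and then let $A$ increase to the parameter space. This yields $0=\int Q\,d\Pi=\iint w(y,t)^2m(t)\,dy\,dt$.
\end{proof}

\begin{theorem}\label{global}
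Assume \textup{(M)} and squared error.
\begin{itemize}
\item[(a)] The BLEE/BSEE $\delta^0$ is admissible under the restriction $\theta_1\le\theta_2$ if and only if $g=0$ a.e. In the location model this means that $E[Z_i\mid Z_2-Z_1]$ is constant.
\item[(b)] If $g\ne0$ and $\delta_{a,b}$ has no Bayes measure, then some estimator has smaller risk than $\delta_{a,b}$ at every parameter point.
\item[(c)] Suppose that $E[VYZ]\neq0$ and that $f_Z>0$ on some half-line $(-\infty,z_0)$. Then $\delta_{a,b}$ is admissible if and only if it has a Bayes measure.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) is Lemma \ref{alt}.

(a) If $g\neq0$, Lemma \ref{growth} shows that there is no Bayes measure when $a=0$, so (b) applies. If $g=0$, every point mass is a Bayes measure for $\delta^0$. Lemma \ref{blyth}, with the point mass at $\lambda$, shows that a dominating estimator equals $\delta^0$ almost surely under $(\mu,\lambda)$, for every $\mu$. Since $\lambda$ is arbitrary, $\delta^0$ is admissible.

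(c) Here $g\neq0$, so necessity follows from (b). Conversely, by Lemma \ref{growth} a Bayes measure satisfies the hypothesis of Lemma \ref{blyth} and has unbounded support. As $p>0$ on $(-\infty,z_0)$, it follows that $m>0$ a.e. So every estimator that dominates $\delta_{a,b}$ equals it a.e.
\end{proof}

In the location model, $E[VYZ]\ne0$ means $\operatorname{Cov}(Z_i,Z_2-Z_1)\neq0$. In either model it holds whenever $h$ is monotone and $g\neq0$, by Proposition \ref{order}(iii). The improvement in (b) is not explicit in general. For $\delta^0$ one may take $\xi=\hat g(s)e^{-sD}/\hat p(2s)$, which lowers the risk by $\hat g(s)^2(2e^{-s\lambda}-e^{-2s\lambda})/\hat p(2s)>0$.

\begin{corollary}\label{gm}
Assume \textup{(A)}, \textup{(M)}, \textup{(GM)} and $g\neq0$. Then every member of $\mathcal D_{i,\nu}$ can be strictly improved at every parameter point.
\end{corollary}

\begin{proof}
By Theorem \ref{global}(b), it suffices to rule out a Bayes measure $\pi$ for $\delta_{a,b}$. If there is one, then $a\ne0$ and $\pi$ has unbounded support. Under either shape condition, $p$ is positive, continuous and increasing on a left half-line. Hence $m>0$, and (M) gives $p(z)\le Ce^{\eta z}$ for $z\le b-1$. By \eqref{sign} and \eqref{bayes},
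\begin{equation}\label{J}
J(t):=\int|g(t-\lambda)|\,\pi(d\lambda)=|a|\rho(b-t)m(t)\in(0,\infty)\qquad\text{for a.e.\ }t<b.
\end{equation}
So the monotone function $|h|$ does not vanish identically on any left half-line. Consequently $|g|$ is locally bounded away from zero on some left half-line, and $J$ is bounded away from zero on $(b-1,b)$.

Write $m=m_1+m_2$, the integrals over $\lambda\le1$ and $\lambda>1$. On $(b-1,b)$ we have $m_2\le C\hat\pi(\eta)$. In the log-concave case $m_1$ is bounded there, because $p$ is bounded on $(-\infty,b)$. In the log-convex case $|h|$ is positive and increasing, so $m_1\le J/|h(b-2)|$. In both cases $m\le CJ$ on $(b-1,b)$. This contradicts \eqref{J} as $t\uparrow b$.
\end{proof}

\subsection{\textbf{Independent Log-concave Errors}}

For independent log-concave errors, equation \eqref{bayes} can be solved. Let $l$ and $l_*$ be the left endpoints of the supports of $U$ and $U_*$. We call $U$ exponential if $l$ is finite and $U-l$ has an exponential distribution.

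\begin{theorem}\label{indep}
Assume \textup{(A)} and \textup{(M)}, and let $U,U_*$ be independent with log-concave pdfs $f_0,f_*$.
\begin{itemize}
\item[(a)] If some $\delta_{a,b}$ is admissible, then $l$ and $l_*$ are finite, $f_0(l+)>0$ and $f_*(l_*+)>0$.
\item[(b)] Consider either location parameter, or the smaller scale parameter. Then $\delta_{a,b}$ is admissible if and only if
\begin{equation}\label{class}
\begin{gathered}
U\text{ is exponential},\qquad l_*>-\infty,\qquad f_*\text{ is decreasing on }(l_*,\infty),\\
a=1\qquad\text{and}\qquad b\ge l_*-l.
\end{gathered}
\end{equation}
For the larger scale parameter, the same equivalence holds provided $U$ is exponential.
\end{itemize}
Every inadmissible $\delta_{a,b}$ can be strictly improved at every parameter point.
\end{theorem}

\begin{proof}
By \eqref{cov}, $E[VYZ]<0$. By (A) and log-concavity, $f_Z>0$ on a left half-line. So, by Theorem \ref{global}, the last assertion holds, and it remains to decide when a Bayes measure exists.

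Put $\ell=v^2f_0$ and $\psi(u)=\rho(u-u_0)\ell(u)$. Then
\[
p(z)=\int\ell(u)f_*(u+z)\,du,\qquad g(z)=\int\psi(u)f_*(u+z)\,du.
\]
Since $\int\psi=E[VY]=0$, the point $u_0$ is interior to the support of $U$. We have $\psi=(u-u_0)f_0$ (location) or $\psi=\varepsilon(v^2f_0-vf_0)$ (scale). By Proposition \ref{lc}, the functions $\ell,\psi,f_*$ are bounded and decay exponentially, and $e^{c|x|}$ is integrable with respect to the variation measures $|d\psi|$ and $|df_*|$ for some $c>0$. In particular, $p$ and $g$ are continuous and decay exponentially.

Let $\pi$ be any measure on $[0,\infty)$ with unbounded support and $\hat\pi<\infty$ on $(0,\infty)$. Then $m$ and $n$ are continuous, and $m>0$. Define
\[
q(x)=\int f_*(x-\lambda)\,\pi(d\lambda),\qquad P_t(dx)=\frac{\ell(x-t)q(x)}{m(t)}\,dx.
\]
The $P_t$ are probability laws on $(l_*,\infty)$. They increase stochastically with $t$, because $\ell$ is log-concave. Also $n(t)/m(t)=\int\rho(x-t-u_0)P_t(dx)$. By \eqref{rho}, equation \eqref{bayes} is therefore equivalent to
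\begin{equation}\label{post}
\int\rho(x-u_0)\,P_t(dx)=
\begin{cases}
a\rho(b)+(1-a)\rho(t),&t\le b,\\
\rho(t),&t\ge b.
\end{cases}
\end{equation}
In Steps 1--3, suppose that $\pi$ is a Bayes measure.

\smallskip
\emph{Step 1: both densities jump at their left endpoints.} Since $E[VY]=0$ and $Y$ has the sign of $U-u_0$,
\[
\hat g(s)=E[VY(e^{sU}-e^{su_0})]\,E[e^{-sU_*}]>0.
\]
So $a>0$, by Lemma \ref{growth}. By \eqref{bayes}, $n'(b+)-n'(b-)=a\,m(b)>0$.

On the other hand, the second distributional derivative of $n$ is minus the image of the measure $d\psi\otimes df_*\otimes\pi$ under $(u,x,\lambda)\mapsto x-u+\lambda$. This image is locally finite, because $e^{-c(x-u+\lambda)}$ is integrable. Computing its atom at $b$ gives
\begin{equation}\label{atom}
0<a\,m(b)=-\sum_{u,x}d\psi\{u\}\;df_*\{x\}\;\pi\{b+u-x\}.
\end{equation}
The function $\psi$ can jump only at the endpoints of the support of $U$. Any such jump is downward, since on this support $\psi$ is negative to the left of $u_0$ and positive to the right. Thus \eqref{atom} requires an upward jump of $f_*$, so $l_*$ is finite and $f_*(l_*+)>0$. By (A), $U$ is then unbounded above, and $\psi$ can jump only at $l$. So $l$ is finite and $f_0(l+)>0$. This proves (a).

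Moreover, $\lambda_0=b+l-l_*$ is an atom of $\pi$, whence $b\ge l_*-l$. Put $x_0=b+l=\lambda_0+l_*$. As
\begin{equation}\label{qlow}
q(x)\ge\pi\{\lambda_0\}f_*(x-\lambda_0),
\end{equation}
$q$ is positive on some interval $(x_0,x_0+\tau)$.

\smallskip
\emph{Step 2: $a=1$ and $U$ is exponential.} For $t\le b$, the left side of \eqref{post} lies between $\rho(l_*-u_0)$ and $\rho(b)$. In the first three rows of the table $\rho(-\infty)=-\infty$, so $a=1$. In the fourth row $U$ is exponential by assumption. Then $P_t$ does not depend on $t<l_*-l$, and again $a=1$.

Now \eqref{post} and Proposition \ref{order}(ii) give $P_{b-d}=P_b$ for all $d>0$. That is,
\begin{equation}\label{same}
\frac{\ell(x-b+d)}{m(b-d)}\,q(x)=\frac{\ell(x-b)}{m(b)}\,q(x)\qquad\text{for a.e.\ }x.
\end{equation}
Taking $x\in(x_0,x_0+\tau)$, we see that $\log\ell(u+d)-\log\ell(u)$ is constant in $u\in(l,l+\tau)$, for each $d>0$. So the right derivative of the concave function $\log\ell$ is constant on $(l,\infty)$. Thus $\ell(u)$ is proportional to $e^{-\gamma u}$ there, for some $\gamma>0$. Since $\log v$ is affine, $U$ is exponential.

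Taking $x\in(x_0-d,x_0)$ in \eqref{same} shows that $q=0$ a.e.\ on $(-\infty,x_0)$. Hence $\pi[0,\lambda_0)=0$.

\smallskip
\emph{Step 3: $f_*$ is decreasing.} For $t>b$, \eqref{post} reads
\[
\int_{t+l}^\infty\{\rho(x-u_0)-\rho(t)\}e^{-\gamma x}q(x)\,dx=0.
\]
Put $M(t)=\int_{t+l}^\infty e^{-\gamma x}q(x)\,dx$. Differentiating and using \eqref{rho}, we obtain $\rho(l-u_0)M'=M$ a.e.\ on $(b,\infty)$. This determines the absolutely continuous function $M$ up to a constant factor. The function $q\equiv1$ also satisfies the displayed equation, because $\int\psi=0$. Hence $q$ is a.e.\ constant on $(x_0,\infty)$.

Since $\pi[0,\lambda_0)=0$ and $f_*$ is bounded, $q(x)\to\pi\{\lambda_0\}f_*(l_*+)$ as $x\downarrow x_0$. This identifies the constant, and \eqref{qlow} then gives $f_*\le f_*(l_*+)$ a.e. Being log-concave, $f_*$ is decreasing on $(l_*,\infty)$. This proves that \eqref{class} is necessary.

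\smallskip
\emph{Step 4: sufficiency.} Assume \eqref{class}, and define $\lambda_0\ge0$ and $x_0$ as in Step 1. Let $G_1,G_2,\dots$ be independent positive random variables whose common survival function equals $f_*(l_*+x)/f_*(l_*+)$ for a.e.\ $x>0$. Put $R_0=\lambda_0$ and $R_k=R_{k-1}+G_k$, and let
\[
\pi=\sum_{k\ge0}P(R_k\in\cdot\,)
\]
be the renewal measure. Its support is unbounded, and $\hat\pi(\zeta)=e^{-\zeta\lambda_0}/(1-Ee^{-\zeta G_1})<\infty$ for $\zeta>0$. For a.e.\ $x$,
\[
q(x)=f_*(l_*+)\sum_{k\ge0}P(R_k\le x-l_*<R_{k+1})=f_*(l_*+)\,I_{(x_0,\infty)}(x).
\]
For $t\ge b$ this gives $n(t)=\int\psi(u)q(u+t)\,du=f_*(l_*+)\int\psi=0$, which is the second line of \eqref{post}. For $t<b$ we have $P_t=P_b$, since $\ell$ is exponential on $(l,\infty)$. This is the first line of \eqref{post}, with $a=1$. So $\pi$ is a Bayes measure.
\end{proof}

\subsection{\textbf{Estimation of Order Restricted Location Parameters}}

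Let $Z_1,Z_2$ be independent with log-concave pdfs, and let $Z_2-Z_1$ be unbounded below. By Theorem \ref{indep}, an admissible isotonic regression estimator of $\theta_1$ exists exactly when $Z_1,Z_2$ have finite left endpoints $l_1,l_2$, the variable $Z_1-l_1$ is exponential, with mean $\sigma_1$ say, and the pdf of $Z_2$ is decreasing on $(l_2,\infty)$. The admissible ones are then
\[
\min\{X_1-l_1,\;X_2-l_2-d\}-\sigma_1,\qquad d\ge0.
\]
The statement for $\theta_2$ follows by replacing $(X_1,X_2)$ with $(-X_2,-X_1)$. If either pdf is continuous on $\R$, no isotonic regression estimator of either parameter is admissible.

\begin{example}
Let $Z_1,Z_2$ be independent exponential variables with means $\sigma_1,\sigma_2$, and put $\sigma=\sigma_1\sigma_2/(\sigma_1+\sigma_2)$. The admissible isotonic regression estimators of $\theta_1$ are exactly $\min\{X_1-\sigma_1,X_2-\nu\}$, $\nu\ge\sigma_1$. Condition (GM) covers only $\nu\le\sigma$. In particular, the improved estimator $\min\{X_1-\sigma_1,X_2-\sigma\}$ of Pal and Kushary (1992) and Garg and Misra (2021, 2022) is inadmissible.

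For $\nu=\sigma_1$ we obtain
\[
\min\{X_1,X_2\}-\sigma_1.
\]
Lebesgue measure on $[0,\infty)$ plus an atom of mass $\sigma_2$ at $0$ is a Bayes measure for it. Its risk at $\theta_1=\theta_2$ is $\sigma_1^2-2\sigma(\sigma_1-\sigma)<\sigma_1^2$. By Theorem \ref{within}(c), this admissible estimator dominates the BLEE. For $\theta_2$ we have $l=-\infty$, so no isotonic regression estimator is admissible.
\end{example}

\begin{example}
Theorem \ref{global} also settles dependent models for all $\nu$. Assume (M). Let $p=f_Z$ be positive, even and log-concave, and let $h(z)=-\gamma z$ with $\gamma\ne0$. This includes the bivariate normal model with $\operatorname{Cov}(Z_i,Z)\ne0$. With $\gamma=1/2$, it also includes the symmetric models of Example 3.1.1 of Garg and Misra (2022) that satisfy (A). We claim that no $\delta_{a,b}$ is admissible.

Suppose that $\pi$ is a Bayes measure. The laws $p(t-\lambda)\pi(d\lambda)/m(t)$ increase stochastically with $t$. By \eqref{bayes} and continuity, their means for $t\le b$ are $t+(a/\gamma)(b-t)$. These means lie in $[0,b]$, so $a=\gamma$. By Proposition \ref{order}(ii), the laws then coincide for $t\le b$.

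The common law has mean $b$ and unbounded support, so the support of $\pi$ contains points $\lambda_1<b<\lambda_2$. The ratio $p(t-\lambda_1)/p(t-\lambda_2)$ is constant in $t\le b$. By concavity, $\log p$ is affine on $(-\infty,b-\lambda_1)$. This interval contains $0$ and $p$ is even, so the slope is zero. That contradicts the integrability of $p$.
\end{example}

\subsection{\textbf{Estimation of Order Restricted Scale Parameters}}

Here Theorem \ref{indep} concerns independent $Z_1,Z_2$ whose logarithms have log-concave pdfs. The variable $U$ is exponential when $Z_1$ has a Pareto distribution (for $\theta_1$), or when $Z_2$ has a power function distribution (for $\theta_2$).

\begin{example}
Let $Z_1,Z_2$ be independent gamma variables with shapes $\alpha_1,\alpha_2>0$. Their logarithms have positive log-concave pdfs, and (M) holds. By Example \ref{exlc}, every class $\mathcal D_{i,\nu}$ contains improvements on the BSEE. By Theorem \ref{indep}(a), no such class contains an admissible estimator. In particular, the estimator $\min\{X_1/(\alpha_1+1),(X_1+X_2)/(\alpha_1+\alpha_2+1)\}$ of Vijayasree et al.\ (1995) and Garg and Misra (2022) is inadmissible for $\theta_1$.
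\end{example}

\begin{example}
Let $Z_1,Z_2$ be independent, with pdfs $\alpha_1z^{\alpha_1-1}$ and $\alpha_2z^{\alpha_2-1}$ on $(0,1)$. For $\theta_1$ we have $l=-\infty$, and no isotonic regression estimator is admissible. For $\theta_2$, both $U$ and $U_*$ are exponential, with $l=l_*=0$. With $c=c_{0,2}=(\alpha_2+2)/(\alpha_2+1)$, the admissible isotonic regression estimators of $\theta_2$ are exactly
\[
\max\{cX_2,\;\nu X_1\},\qquad\nu\ge c.
\]
For $\nu=c$, the risk at $\theta_1=\theta_2$ is
\[
(c-1)^2-\frac{2c}{\alpha_1+\alpha_2+2}\Bigl(c-\frac{\alpha_1+\alpha_2+2}{\alpha_1+\alpha_2+1}\Bigr),
\]
which is less than the risk $(c-1)^2$ of the BSEE. By Theorem \ref{within}(c), the admissible estimator $c\max\{X_1,X_2\}$ dominates the BSEE.
\end{example}

\begin{thebibliography}{99}

\bibitem{BC} Blumenthal, S. and Cohen, A. (1968). Estimation of two ordered translation parameters. \emph{Ann. Math. Statist.}, 39:517--530.

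\bibitem{Bl} Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42.

\bibitem{CS} Cohen, A. and Sackrowitz, H. B. (1970). Estimation of the last mean of a monotone sequence. \emph{Ann. Math. Statist.}, 41:2021--2034.

\bibitem{Ef} Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.}, 36:272--279.

\bibitem{GM21} Garg, N. and Misra, N. (2021). Estimation of order restricted location/scale parameters of a general bivariate distribution under general loss function: some unified results. arXiv:2111.00730.

\bibitem{GM22} Garg, N. and Misra, N. (2022). Some unified results on isotonic regression estimators of order restricted parameters of a general bivariate location/scale model. arXiv:2207.00771.

\bibitem{GM23} Garg, N. and Misra, N. (2023). Componentwise equivariant estimation of order restricted location and scale parameters in bivariate models: a unified study. \emph{Braz. J. Probab. Stat.}, 37:101--123.

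\bibitem{JS} James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, 1:361--379.

\bibitem{Ka} Katz, M. W. (1963). Estimating ordered probabilities. \emph{Ann. Math. Statist.}, 34:967--972.

\bibitem{KSa} Kubokawa, T. and Saleh, A. K. M. E. (1994). Estimation of location and scale parameters under order restrictions. \emph{J. Statist. Res.}, 28:41--51.

\bibitem{KSh} Kumar, S. and Sharma, D. (1988). Simultaneous estimation of ordered parameters. \emph{Comm. Statist. Theory Methods}, 17:4315--4336.

\bibitem{KC} Kushary, D. and Cohen, A. (1989). Estimating ordered location and scale parameters. \emph{Statist. Decisions}, 7:201--213.

\bibitem{MS} Misra, N. and Singh, H. (1994). Estimation of ordered location parameters: the exponential distribution. \emph{Statistics}, 25:239--249.

\bibitem{PK} Pal, N. and Kushary, D. (1992). On order restricted location parameters of two exponential distributions. \emph{Statist. Decisions}, 10:133--152.

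\bibitem{Sa} Sacks, J. (1963). Generalized Bayes solutions in estimation problems. \emph{Ann. Math. Statist.}, 34:751--768.

\bibitem{SS} Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer, New York.

\bibitem{St55} Stein, C. (1955). A necessary and sufficient condition for admissibility. \emph{Ann. Math. Statist.}, 26:518--522.

\bibitem{St59} Stein, C. (1959). The admissibility of Pitman's estimator of a single location parameter. \emph{Ann. Math. Statist.}, 30:970--979.

\bibitem{vE} van Eeden, C. (2006). \emph{Restricted Parameter Space Estimation Problems}. Lecture Notes in Statistics 188. Springer, New York.

\bibitem{VMS} Vijayasree, G., Misra, N. and Singh, H. (1995). Componentwise estimation of ordered parameters of $k\ (\ge2)$ exponential populations. \emph{Ann. Inst. Statist. Math.}, 47:287--307.

\bibitem{Wi} Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press, Princeton.

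\end{thebibliography}
\end{document}
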